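# Agnostic Learnability up to a Constant Factor in Arbitrary Metric Label Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which hypothesis classes can be learned from arbitrarily labeled data is a basic question of learning theory. It is answered by the fat-shattering dimension for real labels and by the DS dimension for categorical labels. To our knowledge, no answer is known for labels in a general metric space. We introduce the pairing dimension and prove that, in every bounded metric space, it characterizes agnostic learnability up to a constant factor. Its critical ratio $\kappa$ places the best factor between $\kappa/2$ and $O(\kappa^2)$, and the quadratic order is attained. An averaged version determines the best factor to within 2, and determines it exactly in hyperconvex spaces. Finally, no parameter determined by finite subclasses can improve on this 2. In particular, no such parameter characterizes learnability with factor 1 in all spaces.

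## 1 Introduction

Learnability has been characterized for several prediction tasks. A characterization here means a combinatorial parameter of the hypothesis class that is finite exactly when the class can be learned. This paper treats labels in an arbitrary bounded metric space, such as a space of strings, rankings, shapes, functions, or distributions.

Let $X$ be a set, $(Y,\delta)$ a metric space with $\delta\le1$, and $H\subseteq Y^X$ a non-empty class. For a distribution $P$ on $X\times Y$, put $R_P(f)=\mathbb E\,\delta(f(x),y)$ and $R_P(H)=\inf_{h\in H}R_P(h)$. The class is *$\alpha$-learnable* if there are numbers $\varepsilon_n\to0$ and a learner whose output $\hat f$ on $n$ independent examples satisfies

$$\mathbb E\,R_P(\hat f)\le\alpha R_P(H)+\varepsilon_n\qquad\text{for all }P. \tag{1}$$

The case $\alpha=1$ is ordinary agnostic learning.

**Example.** If $X$ is a single point and $H$ contains all constants, the task is to estimate a generalized median (GM) of the label distribution. By the triangle inequality, returning one observed label gives $\alpha=2$. Section 7 shows that this can be optimal.

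**Example.** Let a label consist of a bit and a tag. Two distinct labels have distance 1 if their bits differ and $1/k$ otherwise. For $s\in\{0,1\}^{\mathbb N}$ put $h_s(x)=(s(x),s)$. One clean example identifies $h_s$. Replacing all tags by a fixed tag costs $h_s$ at most $1/k$, but it forces the learner to guess the bits. Hence $\alpha\ge k/2$. Encodings of this kind appear in [1].

Agnostic learnability is understood for real labels [1], [2], finite-dimensional labels [3], and the discrete metric on any set [4], [5]. Hopkins et al. [6] prove constant-factor guarantees for approximate metrics under additional hypotheses, such as a discretization with finitely many labels. These results do not reach spaces that are neither totally bounded nor uniformly discrete, for instance a ball in a function space. For general metrics, previous work concerns Bayes consistency [7], [8], which gives no distribution-free rate, and the compactness of transductive learning [9]. The definition closest to ours is the scaled DS dimension of Attias et al. [10] for noise-free real regression.

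We obtain the following results without any assumption on $Y$ beyond boundedness:

- A class is $\alpha$-learnable for some finite $\alpha$ if and only if the critical ratio $\kappa$ of its pairing dimension is finite. The sample size can be made almost linear in the dimension.
- The best factor lies between $\kappa/2$ and $48(\kappa+1)^2$. It can be as large as $\kappa^2/2$.
- Averaged pairings determine the best factor to within 2. In hyperconvex spaces they characterize $\alpha$-learnability for every $\alpha\ge1$.
- The precision 2 is optimal among all parameters determined by finite subclasses.

Section 2 gives the definitions. Sections 3 to 7 state the theorems, with proof sketches and examples. The complete proofs are in Section 8. Section 9 discusses consequences and Section 10 concludes.

## 2 Approximation factor and pairing dimension

Let $\alpha^*(H)\in[1,\infty]$ be the infimum of all $\alpha\ge1$ for which (1) can be achieved. Learners may be randomized and may output functions outside $H$. To avoid questions of measurability, all distributions have countable support, including the learner's internal randomness.

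An *$N$-dimensional pairing* is a non-empty finite multi-set $F$ in $Y^N$ with the following structure. For each coordinate $i$, the multi-set is partitioned into *$i$-pairs*, and the two members of an $i$-pair agree outside coordinate $i$. The pairing is *$\gamma$-separated* if $\delta(y_i,y'_i)>\gamma$ for every $i$ and every $i$-pair $\{y,y'\}$.

A vector $y\in Y^N$ is *$\eta$-close* on $x\in X^N$ if some $h\in H$ satisfies $\delta(h(x_i),y_i)\le\eta$ for all $i$. The instances $x_i$ need not be distinct.

The *pairing dimension* $\operatorname{PD}(\eta,\gamma)$ is the supremum of all $N$ for which some $x\in X^N$ admits a $\gamma$-separated pairing of $\eta$-close vectors. It is 0 if there is no such $N$. The *critical ratio* is

$$\kappa(H)=\inf\{c\ge2:\operatorname{PD}(\eta,c\eta)<\infty\text{ for all }\eta>0\}.$$

**Example.** For the discrete metric and $0<\eta,\gamma<1$, the pairing dimension equals the DS dimension. Indeed, the support of a separated pairing is a pseudo-cube in the sense of [5]. Conversely, take two copies of each vector of a pseudo-cube. Arrange each group of vectors agreeing outside $i$ in a cycle, and pair the first copy of each vector with the second copy of its successor.

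## 3 Lower bound of the approximation factor

**Theorem 1.** *Suppose there is an $N$-dimensional $\gamma$-separated pairing of $\eta$-close vectors. For every learner using $n\le N$ examples there are $P$ and $h\in H$ such that $\delta(h(x),y)\le\eta$ almost surely and*
$$\mathbb E\,R_P(\hat f)\ge(1-n/N)\,\gamma/2.$$
*Consequently, $\alpha^*(H)\ge\kappa(H)/2$.*

*Proof sketch.* A learner that has not seen coordinate $i$ cannot distinguish the members of an $i$-pair, and no prediction is close to both.

**Example.** The class with bits and tags has $\kappa=k$ for $k\ge2$. For $\eta<1/k$, one coordinate determines all others. For $\eta\ge1/k$, full binary cubes are $\eta$-close. Theorem 1 recovers the bound $k/2$.

## 4 Upper bound and characterization

**Theorem 2.** *Let $c\ge2$, $0<\varepsilon\le1$, and let $j\ge2$ and $D\ge1$ be integers. Suppose $\operatorname{PD}(\eta,c\eta)\le D$ for all $\eta\ge\varepsilon$. For every $n\ge2$ there is a learner such that, for all $P$,*
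$$\mathbb E\,R_P(\hat f)\le48(c+1)^j\bigl(R_P(H)+\varepsilon\bigr)+C_j\frac{D^{1+1/j}\log(2/\varepsilon)\log^3n}{n},$$
*where $C_j$ depends only on $j$. Consequently, $\alpha^*(H)\le48(\kappa(H)+1)^2$.*

*Proof sketch.* By linear programming duality, the absence of a pairing gives a rule that predicts at least one of any $D+1$ labels approximately. As in [5], such a rule produces finite menus of candidate labels. The dimension at a larger scale lets us select from the menus, and a GM removes the occasional wrong selections. We then combine all noise levels.

**Corollary 1.** *The following statements are equivalent.*

1. *$H$ is $\alpha$-learnable for some finite $\alpha$.*
2. *$\kappa(H)<\infty$.*
3. *There is a constant $C$ such that, for each $\eta>0$, some learner with some fixed sample size has expected risk at most $C\eta$ whenever all labels lie within $\eta$ of a single $h\in H$.*
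4. *For some, equivalently every, real $p\ge1$, the class is learnable with a finite factor under the loss $\delta^p$.*

**Example.** Let $X$ be a totally bounded metric space and $H$ the class of 1-Lipschitz maps into any $Y$. If two instances $x_i,x_l$ are within $\eta$, every $\eta$-close vector satisfies $\delta(y_i,y_l)\le3\eta$. The members of an $i$-pair share $y_l$, so their $i$-th labels are within $6\eta$. Hence $\operatorname{PD}(\eta,6\eta)$ is at most the $\eta$-packing number of $X$.

## 5 A class reaching the quadratic bound

The square in Theorem 2 comes from using the dimension at two scales. It cannot be removed.

**Theorem 3.** *For every integer $k\ge2$ there is a class with ultrametric labels such that $\kappa(H)=k$ and $\alpha^*(H)\ge k^2/2$.*

*Proof sketch.* Any two labels jointly store an integer counter, which moves by one when either label changes its bit. No finite family is closed under these moves. Families with long counter ranges are almost closed, which is enough to defeat every learner.

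## 6 Determining the approximation factor to within 2

A sharper estimate results from averaging. For $x\in X^N$ put $\operatorname{opt}_x(y)=\inf_{h\in H}\frac1N\sum_i\delta(h(x_i),y_i)$. For an $N$-dimensional pairing $F$ define

$$\operatorname{sp}(F)=\frac1{N|F|}\sum_{i=1}^N\ \sum_{i\text{-pairs }\{y,y'\}}\delta(y_i,y'_i),\qquad \operatorname{fit}_x(F)=\frac1{|F|}\sum_{y\in F}\operatorname{opt}_x(y).$$

Let $\Delta_N(\alpha)=\sup_{x,F}\{\operatorname{sp}(F)-\alpha\operatorname{fit}_x(F)\}$. Two copies of a noise-free vector show that $\Delta_N(\alpha)\ge0$. Put $\lambda(H)=\inf\{\alpha\ge1:\Delta_N(\alpha)\to0\}$.

A space is *hyperconvex* if every family of closed balls $B(a_t,r_t)$ with $\delta(a_s,a_t)\le r_s+r_t$ for all $s,t$ has a common point.

**Theorem 4.** *If $H$ is $\alpha$-learnable, then $\Delta_N(\alpha)\to0$. If $\Delta_N(\alpha)\to0$, then $H$ is $2\alpha$-learnable, and it is $\alpha$-learnable when $Y$ is hyperconvex. In particular,*
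$$\lambda(H)\le\alpha^*(H)\le2\lambda(H).$$

*Proof sketch.* Pairings are the dual solutions of a linear program that assigns an error allowance to each label. Predicting the label with the smallest allowance loses a factor 2. The compactness and rounding steps adapt the noise-free argument of Asilis et al. [9].

**Example.** The space $[0,1]^I$ with the supremum distance is hyperconvex for every set $I$. For function-valued prediction with this loss, ordinary agnostic learnability is therefore equivalent to $\Delta_N(1)\to0$.

## 7 Limits of finitely determined parameters

Call a parameter *finitely determined* if it depends only on which finite subclasses occur in $H$, up to isometries of $Y$. Both $\operatorname{PD}$ and $\Delta_N$ have this property because, like the DS dimension, they are isometry-invariant suprema over finite subclasses.

**Theorem 5.** *There are a metric space $Y$ and classes $H_1\subset H_2$ on a one-point domain with the following properties. Every finite subclass of $H_2$ is mapped into $H_1$ by an isometry of $Y$ onto itself. The class $H_1$ is 1-learnable, whereas $\alpha^*(H_2)=2$.*

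*Proof sketch.* We express the maximum-estimation problem of Ben-David et al. [11] as a GM problem, once over a countable set and once over a very large set.

A finitely determined parameter has the same value on $H_1$ and $H_2$. It can therefore neither characterize 1-learnability nor locate $\alpha^*$ within a factor smaller than 2.

## 8 Proofs of the theorems

### 8.1 Proof of Theorem 1

**Lemma 1.** *Let $F$ be an $N$-dimensional pairing, $x\in X^N$, and $P_y$ the law of $(x_i,y_i)$ for uniform $i$. For every learner using $n\le N$ examples, the average of $\mathbb E\,R_{P_y}(\hat f)$ over $y\in F$ is at least $(1-n/N)\operatorname{sp}(F)$.*

*Proof.* Fix a test index $i$. With probability at least $1-n/N$, the training indices avoid $i$. For such indices, the members of an $i$-pair produce the same sample, and hence the same law of the prediction $a$ at $x_i$. Now sum $\delta(a,y_i)+\delta(a,y'_i)\ge\delta(y_i,y'_i)$ over all $i$ and all $i$-pairs. ∎

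A $\gamma$-separated pairing has $\operatorname{sp}(F)\ge\gamma/2$, which proves the first claim. If $2\le c<\kappa(H)$, then $\operatorname{PD}(\eta,c\eta)=\infty$ for some $\eta>0$. Letting $N\to\infty$, any learner satisfying (1) has $c\eta/2\le\alpha\eta+\varepsilon_n$ for all $n$. Thus $\alpha\ge c/2$. For $\kappa(H)=2$ the claim is $\alpha^*\ge1$. ∎

### 8.2 Proof of Theorem 2

A set of labels *$\rho$-covers* $y$ if it contains a point within $\rho$ of $y$. A *menu* $M$ of size $L$ assigns to each instance a non-empty set of at most $L$ labels. It $\rho$-covers $(x,y)$ if $M(x)$ $\rho$-covers $y$.

A *rule* of length $N$ and size $L$ receives $N$ instances, a position $i$, and the labels at the other positions. It outputs a non-empty set of at most $L$ labels for position $i$. All choices and tie-breaks below are fixed before the sample is drawn.

**Lemma 2.** *Let $\operatorname{PD}(\eta,\gamma)\le D$ and $N=D+t$ with $t\ge1$. There is a rule of length $N$ and size $N^{t-1}$ that $\gamma$-covers all but at most $D$ positions of every $\eta$-close vector.*

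*Proof.* First let $t=1$. Fix $x\in X^{D+1}$, and let $W$ be the set of $\eta$-close vectors on $x$. Call $\{y,y'\}$ an *$i$-edge* if the vectors agree outside $i$ and $\delta(y_i,y'_i)>\gamma$.

For finite non-empty $W_0\subseteq W$, consider non-negative variables $p(y)$ on $W_0$ and $w_i(e)$ on its $i$-edges, subject to
$$\sum_yp(y)=1,\qquad\sum_{e\ni y}w_i(e)=p(y)\quad\text{for all }y,i. \tag{2}$$
If this system had a solution, it would have a rational one. After clearing denominators, take $p(y)$ copies of each $y$ and $w_i(e)$ $i$-pairs of each type $e$. This would be a $\gamma$-separated pairing of dimension $D+1$. Hence (2) is infeasible.

Farkas' lemma gives real numbers $u_i(y)$ with
$$\sum_iu_i(y)>0\ \text{ for }y\in W_0,\qquad u_i(y)+u_i(y')\le0\ \text{ for each }i\text{-edge }\{y,y'\}\subseteq W_0.$$
Color $y$ with an index $i$ for which $u_i(y)>0$. No $i$-edge then has both ends colored $i$. Each of these constraints involves two vectors, so compactness of $\{1,\dots,D+1\}^W$ gives such a coloring of all of $W$.

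Given $i$ and the other labels, choose a vector of $W$ of color $i$ that agrees with them, and output its $i$-th label. If there is none, output a default label. Every $y\in W$ is then $\gamma$-covered at the position given by its color.

For general $t$, apply this rule to each set of $D+1$ positions containing $i$, and output all resulting labels. There are at most $\binom{N-1}{D}\le N^{t-1}$ of them. Every set of $D+1$ positions contains a covered position, so at most $D$ positions are uncovered. ∎

The next lemma uses the technique of counting shattered sets from [2], [12].

**Lemma 3.** *Let $T$ be a set of examples within $\eta$ of one $h\in H$, and let $M$ be a menu of size $L$ that $\rho$-covers $T$. Suppose $\operatorname{PD}(\eta+\rho,\gamma)\le D$. For all $N,L'\ge1$ there is a rule of length $N$ and size $L'$ that $(\rho+\gamma)$-covers all but at most*
$$\frac{D\log(NL^2)}{\log(L'+1)}$$
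*positions of every sequence from $T$. The rule depends on $T$ and $h$ only through $M$.*

*Proof.* Call two labels *far* if their distance exceeds $\gamma$. Let $V^0$ be the set of $(\eta+\rho)$-close vectors in $\prod_iM(x_i)$. Round each $y_i$ to a nearest $\tilde y_i\in M(x_i)$. For a sequence from $T$ we have $\tilde y\in V^0$.

A *box* consists of a set $I$ of positions and a far pair in $M(x_i)$ for each $i\in I$. A set $V\subseteq V^0$ *shatters* the box if its projection onto $I$ contains the product of these pairs. The empty box is shattered exactly when $V\ne\emptyset$. Let $\sigma(V)$ be the number of shattered boxes. A shattered non-empty box is a $\gamma$-separated pairing of $(\eta+\rho)$-close vectors, so
$$\sigma(V^0)\le\sum_{v\le D}\binom Nv\binom L2^v\le(NL^2)^D.$$

Fix a position $i$ and write $V_a=\{z\in V:z_i=a\}$. For pairwise far labels $a_1,\dots,a_r\in M(x_i)$,
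$$\sigma(V)\ge\sigma(V_{a_1})+\dots+\sigma(V_{a_r}). \tag{3}$$
Indeed, a box shattered by exactly $v\ge1$ of these sets does not involve $i$. The set $V$ shatters this box and $\binom v2$ extensions of it to position $i$. Different boxes have different extensions, and $1+\binom v2\ge v$.

At position $i$, let $V$ consist of the vectors of $V^0$ that agree with $\tilde y$ at all earlier positions. The rule selects labels greedily. Among the labels of $M(x_i)$ that are far from all those already selected, it takes one maximizing $\sigma(V_a)$. It stops after $L'$ selections or when no label is eligible.

Suppose $y_i$ is not $(\rho+\gamma)$-covered. Then $\tilde y_i$ is far from all selected labels and was eligible throughout. Thus $L'$ labels were selected, each with $\sigma(V_a)\ge\sigma(V_{\tilde y_i})$. By (3), $\sigma(V_{\tilde y_i})\le\sigma(V)/(L'+1)$. As $i$ advances, $\sigma$ never increases. It stays at least 1 because $\tilde y$ remains in $V$. The bound follows. ∎

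Fixing a position and the other $N-1$ examples turns a rule into a menu. We call it a *basic menu*. The next lemma is the usual boosting step of sample compression [5], [13].

**Lemma 4.** *Let $1\le|T|\le n$. Suppose a rule $\rho$-covers a fraction at least $q$ of the positions of every sequence from $T$. Using examples from $T$ only:*

1. *There are $\lfloor q^{-1}\log n\rfloor+1$ basic menus whose union $\rho$-covers $T$.*
2. *If $q\ge7/8$, there are $\lfloor32\log n\rfloor+1$ basic menus such that each example of $T$ is $\rho$-covered by at least $3/4$ of them.*

*Proof.* Let $Q$ be any distribution on $T$. Averaging over independent sequences from $Q$ and over positions shows that some basic menu covers $Q$-mass at least $q$.

For part 1, apply this repeatedly to the uniform distribution on the uncovered examples. For part 2, the minimax theorem gives a distribution on the finitely many basic menus that covers each example with probability at least $7/8$. Draw $B$ menus from it. By Hoeffding's inequality, the probability that the claim fails is at most $ne^{-B/32}$, which is below 1 for the stated $B$. ∎

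For real labels, such predictors are combined by their median [14]. In an arbitrary space we use a GM. The following is the displacement argument of Nienkötter, Vega-Pons, and Jiang [15, Theorem 2], applied to an approximate minimizer. A related bound is in [16].

**Lemma 5.** *Let $\rho>0$ and $\Omega(a)=\frac1B\sum_{i=1}^B\delta(a,a_i)$, and suppose $\Omega(\bar a)\le\inf\Omega+\rho/2$. If at least $3/4$ of the $a_i$ are within $\rho$ of $y$, then $\delta(\bar a,y)\le4\rho$.*

*Proof.* Put $d=\delta(\bar a,y)$, and let $g\ge3/4$ be the fraction within $\rho$ of $y$. The difference $\delta(\bar a,a_i)-\delta(y,a_i)$ is at least $d-2\rho$ for these points and at least $-d$ for the others. Hence $(2g-1)d-2g\rho\le\rho/2$, which gives $d\le4\rho$. ∎

We now construct the learner. We may assume that the last term in Theorem 2 is below 1. For large enough $C_j$, all rule lengths, numbers of basic menus, and word lengths below are then at most $n$.

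**One noise level.** Fix $h\in H$ and $\eta\ge\varepsilon$. Let $T$ consist of the sample examples within $\eta$ of $h$. If $T$ is empty, use a default predictor. Otherwise put
$$b=\lceil D^{1/j}\rceil,\qquad t_m=b^{j-m},\qquad\rho_m=\bigl((c+1)^m-1\bigr)\eta.$$
Note that $\rho_1=c\eta$ and $\rho_{m+1}=\rho_m+c(\eta+\rho_m)$. For $m=1,\dots,j-1$ we build a menu $M_m$ of size $n^{t_m+1}$ that $\rho_m$-covers $T$.

For $M_1$, use Lemma 2 with $\gamma=c\eta$ and $t=t_1$. The length is at most $2b^j$, and the covered fraction is at least $1/(2b)$. Lemma 4(1) gives $M_1$, using $O(b^{j+1}\log n)$ examples.

Given $M_m$, apply Lemma 3 with $\gamma=c(\eta+\rho_m)$. Here $NL^2\le n^{5t_m}$. If $m<j-1$, take $L'=n^{t_{m+1}}$ and $N=10Db$. At most $5Db$ positions are uncovered, so Lemma 4(1) with $q=1/2$ gives $M_{m+1}$.

If $m=j-1$, take $L'=1$ and $N=\lceil40Db\log_2n\rceil$. At most $N/8$ positions are uncovered. Lemma 4(2) gives single-valued predictors, which we combine at each instance by Lemma 5 with $\rho=\rho_j$. The result $f_\eta$ satisfies
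$$\delta(f_\eta(x),y)\le K\eta\quad\text{on }T,\qquad K=4(c+1)^j. \tag{4}$$
It is specified by $O_j(D^{1+1/j}\log^2n)$ positions and sample indices.

**All noise levels.** Let $\eta_l=2^l\varepsilon$ for $0\le l\le\lceil\log_2(1/\varepsilon)\rceil$, and write $f_l=f_{\eta_l}$. Following Lepski's method [17], let $f(x)=f_l(x)$ for the smallest $l$ such that
$$\delta(f_l(x),f_{l'}(x))\le2K\eta_{l'}\quad\text{for all }l'>l.$$
The largest index always qualifies. For a sample example $(x,y)$, let $l^*$ be the smallest index with $\delta(h(x),y)\le\eta_{l^*}$. By (4), $l^*$ qualifies. The selected index is therefore at most $l^*$, and
$$\delta(f(x),y)\le3K\eta_{l^*}\le6K\max\{\delta(h(x),y),\varepsilon/2\}. \tag{5}$$

Let $\hat R$ denote empirical risk. The learner applies this construction to an $h$ with $\hat R(h)\le\inf_H\hat R+\varepsilon/2$. Its output satisfies
$$\mathbb E\,\hat R(\hat f)\le6K\bigl(R_P(H)+\varepsilon\bigr). \tag{6}$$

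**Generalization.** The output is specified by a word $w\in\{0,\dots,n\}^s$ with $s=O_j(D^{1+1/j}\log^2n\log(2/\varepsilon))$, where zeros mark the empty noise levels. Invalid words are assigned a default predictor. For fixed $w$, the predictor $f_w$ depends on at most $s$ examples with fixed indices, and the other examples are independent of it.

Every random variable $\xi\in[0,1]$ satisfies $\mathbb Ee^{-\xi}\le e^{-\mathbb E\xi/2}$. Hence
$$\mathbb E\exp\Bigl(\tfrac{n-s}{2}R_P(f_w)-n\hat R(f_w)\Bigr)\le1.$$
Summing over $w$, applying Jensen's inequality, and using $R_P\le1$ gives
$$\mathbb E\,R_P(\hat f)\le2\,\mathbb E\,\hat R(\hat f)+\frac{s+2s\log(n+1)}n. \tag{7}$$
Together with (6), this proves the risk bound.

**The bound on $\alpha^*$.** Let $\kappa(H)<c'<c$ and $\theta_l=\varepsilon(c/c')^l$. For $\theta_l\le\eta\le\theta_{l+1}$, monotonicity gives
$$\operatorname{PD}(\eta,c\eta)\le\operatorname{PD}(\theta_{l+1},c'\theta_{l+1})<\infty.$$
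The dimension is 0 once $c\eta\ge1$. Thus a finite $D$ exists for each $\varepsilon$. Taking $j=2$ and letting $\varepsilon$ decrease slowly with $n$ shows that $H$ is $48(c+1)^2$-learnable. Now let $c\downarrow\kappa(H)$. ∎

### 8.3 Proof of Corollary 1

Statement 1 implies statement 3 with $C=\alpha+1$. If statement 3 holds, Theorem 1 gives $\operatorname{PD}(\eta,3C\eta)<\infty$ for all $\eta$, and statement 2 follows. Theorem 2 shows that statement 2 implies statement 1.

For the loss $\delta^p$, choose $h$ by its empirical $\delta^p$-risk, raise (5) to the power $p$, and apply (7) to this loss. Thus statement 2 implies statement 4 for every $p$.

Conversely, use $\delta(a,y_i)^p+\delta(a,y'_i)^p\ge2(\gamma/2)^p$ in the proof of Lemma 1. If $\operatorname{PD}(\eta,c\eta)=\infty$, every achievable factor under $\delta^p$ is then at least $(c/2)^p$. So statement 4 for one $p$ implies statement 2. ∎

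### 8.4 Proof of Theorem 3

Call an integer array $A=(a_{il})_{i\ne l}$, indexed by positive integers, *valid* if:

- $a_{il}-a_{li}\in\{0,1\}$ whenever $i<l$;
- all entries of row $i$ have the same parity $b_i$.

For $i<l$, the counter $t_{il}=a_{il}+a_{li}$ determines both entries. Its residues $0,1,2,3$ modulo 4 correspond to $(b_i,b_l)=(0,0),(1,0),(1,1),(0,1)$. A valid array is therefore an arbitrary bit sequence together with arbitrary counters of the matching residues.

A label is a triple consisting of a bit, an integer sequence, and a valid array or the symbol $*$. Two distinct labels have distance $1$, $1/k$, or $1/k^2$ according to whether they first differ in the first, second, or third component. This is an ultrametric. Let $H$ consist of the functions $h_A(i)=(b_i,\text{row }i\text{ of }A,A)$.

**The critical ratio.** We bound $\operatorname{PD}(\eta,k\eta)$ in three ranges. If $\eta<1/k^2$, each coordinate of an $\eta$-close vector determines $A$, so the dimension is at most 1. If $\eta\ge1/k$, it is 0.

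Now let $1/k^2\le\eta<1/k$. An $\eta$-close vector agrees with some $h_A$ in the first two components, and a distance above $k\eta$ means that the bits differ. Suppose there is a separated pairing with at least two coordinates. Their instances are distinct, since otherwise one bit could not change alone. Call them $i<l$, and take a member of the pairing with maximal $t_{il}$.

If $t_{il}$ is even, its partner at instance $i$ keeps $a_{li}$ and changes $a_{il}$, which increases the counter. If $t_{il}$ is odd, its partner at instance $l$ increases the counter. Both contradict maximality. The dimension is at most 1, and $\kappa(H)\le k$.

At $\eta=1/k$, all vectors with arbitrary bits and fixed remaining components are $\eta$-close. They form cubes of every dimension, so $\kappa(H)=k$.

**The approximation factor.** Fix $N\ge2$ and $U\ge N$. Consider all valid arrays with:

- $0\le t_{il}<4U$ for $i<l\le N$;
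- $b_l=0$ and $0\le t_{il}<4$ whenever $l>N$ and $i<l$.

Let $F$ contain two copies of the vector $y_i=(b_i,\text{row }i,*)$, $i\le N$, for each such array. These vectors are $1/k^2$-close on $(1,\dots,N)$.

The *flip at $i$* replaces each $a_{il}$ with $l\le N$ by the other value permitted by $a_{li}$. It thereby changes $b_i$, and the counters with $l>N$ are reset accordingly. This is an involution. It changes only coordinate $i$ of $y$, by distance 1, and it moves each of the $N-1$ affected counters inside the first $N$ indices by one.

Pair each vector with its flip when the flip stays in range. Otherwise pair its two copies. Under the uniform distribution on $F$, each counter $t_{il}$ with $l\le N$ is uniform on $\{0,\dots,4U-1\}$. The flip therefore leaves the range with probability at most $N/(2U)$, and
$$\operatorname{sp}(F)\ge\tfrac12\bigl(1-N/(2U)\bigr).$$
Apply Lemma 1, and let first $U$ and then $N$ tend to infinity. Any learner satisfying (1) has $1/2\le\alpha/k^2+\varepsilon_n$ for all $n$. ∎

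### 8.5 Proof of Theorem 4

If (1) holds, Lemma 1 gives $(1-n/N)\operatorname{sp}(F)\le\alpha\operatorname{fit}_x(F)+\varepsilon_n$. Hence $\Delta_N(\alpha)\le\varepsilon_n+n/N$ for all $n\le N$, and $\Delta_N(\alpha)\to0$.

For the converse, fix $x\in X^N$ and a finite non-empty $W_0\subseteq Y^N$. Minimize $t$ over real variables $t$ and $u_i(y)$, $y\in W_0$, subject to
$$u_i(y)+u_i(y')\ge\delta(y_i,y'_i)\quad\text{whenever }y,y'\text{ agree outside }i, \tag{8}$$
$$\frac1N\sum_iu_i(y)\le\alpha\operatorname{opt}_x(y)+t. \tag{9}$$
The case $y=y'$ is included in (8), so $u\ge0$.

The dual constraints are (2), where an $i$-edge is now any pair occurring in (8) and a loop counts twice. The dual objective is
$$\frac1N\sum_i\sum_{e=\{y,y'\}}w_i(e)\,\delta(y_i,y'_i)-\alpha\sum_yp(y)\operatorname{opt}_x(y).$$
The dual feasible set is a non-empty rational polytope. Clearing denominators at an optimal vertex gives a pairing $F$ with objective value $\operatorname{sp}(F)-\alpha\operatorname{fit}_x(F)$. By strong duality, (8) and (9) are feasible with $t=\Delta_N(\alpha)$.

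Truncating $u$ at 1 preserves both constraints. By Tychonoff's theorem there is a solution with values in $[0,1]$ on all of $Y^N$. Fix one for each $x$.

Given the labels outside position $i$, let $u(a)$ be the value of $u_i$ when the missing label is $a$. By (8), $u(a)+u(a')\ge\delta(a,a')$. Predict a label $\hat y_i$ with $u(\hat y_i)\le\inf u+1/N$. Then
$$\delta(\hat y_i,y_i)\le2u_i(y)+1/N.$$
If $Y$ is hyperconvex, predict instead a common point of the balls $B(a,u(a))$. Then $\delta(\hat y_i,y_i)\le u_i(y)$.

The learner receives $N-1$ examples and inserts the test instance at a uniformly random position. By exchangeability, (9), and $\mathbb E\operatorname{opt}_x(y)\le R_P(H)$, its expected risk is at most
$$2\alpha R_P(H)+2\Delta_N(\alpha)+1/N.$$
In the hyperconvex case it is at most $\alpha R_P(H)+\Delta_N(\alpha)$. ∎

### 8.6 Proof of Theorem 5

Let $Z\supset\mathbb N$ be a well-ordered set of cardinality $\beth_\omega$. We use the following consequence of the Erdős–Rado theorem [18]. For each finite $r$, every coloring of the $r$-element subsets of $Z$ with countably many colors is constant on the $r$-element subsets of some infinite set.

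Let $Y$ be the disjoint union of $Z$ and the family of its finite subsets. Put $\delta(z,A)=1/2$ if $z\in A$, and give all other distinct pairs distance 1. Let $H_2$ consist of the finite subsets of $Z$, viewed as constant predictors, and let $H_1$ consist of the finite subsets of $\mathbb N$. Permutations of $Z$ induce the required isometries.

**The class $H_1$.** Draw $n$ labels. Take as candidates these labels and the set $A_0$ of all natural numbers up to the largest one observed as a label. If none is observed, $A_0$ is empty.

Fix $A\in H_1$ and put $p=P(y=A)$. The set $A$ is a candidate except with probability at most $(1-p)^n$. Since $R_P(A)=1-p-\frac12P(y\in A)$, we always have
$$R_P(A_0)\le R_P(A)+p+\tfrac12P(y\in\mathbb N\setminus A_0).$$
By exchangeability, $\mathbb E\,P(y\in\mathbb N\setminus A_0)\le1/(n+1)$. Also $p(1-p)^n\le1/n$. The best candidate therefore has expected risk at most $R_P(A)+2/n$. Selecting among the candidates on $n$ fresh examples adds $O(\sqrt{\log(n+1)/n})$ by Hoeffding's inequality. Thus $H_1$ is 1-learnable.

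**The class $H_2$.** Returning an observed label shows $\alpha^*(H_2)\le2$. For the lower bound, fix a learner using $n$ examples and $0<\theta<1$.

For each sample, only finitely many $z\in Z$ satisfy $\Pr[\delta(\hat f,z)<1]>\theta$. Indeed, finitely many outputs carry probability at least $1-\theta$, and each output has only finitely many points of $Z$ at distance below 1. For an $n$-element set $S\subset Z$, let $G(S)$ collect these points over all samples in $S^n$. This set is finite.

Color $S'=\{z_0<\dots<z_n\}$ by the tuple whose $i$-th entry is the rank of $z_i$ in $G(S'\setminus\{z_i\})$, counted from 1, or 0 if $z_i$ is absent. Let $Z'$ be an infinite set on which the color is constant.

For each $i$, there are two $(n+1)$-element subsets of $Z'$ that differ only in their $i$-th element. Two distinct points cannot have the same rank in the same finite set, so every entry of the common color is 0. Thus $z\notin G(S)$ for all $n$-element $S\subset Z'$ and all $z\in Z'\setminus S$.

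Let $P$ be uniform on $N$ points of $Z'$. Then $R_P(H_2)\le1/2$. The test label $z$ is unseen with probability at least $1-n/N$. In that case the sample lies in an $n$-element subset of $Z'\setminus\{z\}$, so the loss is 1 with probability at least $1-\theta$. Letting $N\to\infty$ and $\theta\to0$ in (1) gives $1\le\alpha/2+\varepsilon_n$ for all $n$. Hence $\alpha\ge2$. ∎

## 9 Applicability of the results

Corollary 1 reduces the study of arbitrary label noise to that of small bounded noise. If a class can be learned with error $O(\eta)$ when every label moves by at most $\eta$, it can also be learned with a constant factor in the presence of outliers and model misspecification. Learnability from clean labels alone does not suffice [1].

The same corollary shows that constant-factor learnability does not depend on whether a distance or its square is used as the loss. One calculation of $\kappa$ covers both median-type and mean-type regression.

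The guarantees are statistical. Our learners rely on compactness arguments and are not claimed to be efficient. Their rates are also not optimal in every special case: for the discrete metric, a linear dependence on the DS dimension is known [19].

## 10 Conclusion

We characterized agnostic learnability up to a constant factor for every bounded metric label space. We also showed that finite subclasses determine the best factor to within 2 and, in general, no more precisely.

Two questions remain. Theorem 2 approaches a linear dependence on the dimension only at the cost of a larger factor, and we do not know whether this trade-off is necessary. Theorem 5 uses a very large label space, so it leaves room for exact characterizations in particular spaces that are not hyperconvex, such as a Hilbert ball.

## References

[1] P. Bartlett, P. Long,and R. Williamson, "Fat-shattering and the learnability of real-valued functions," *J. Comput. Syst. Sci.*, 1996.

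[2] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler, "Scale-sensitive dimensions, uniform convergence, and learnability," *J. ACM*, 1997.

[3] V. Raman, U. Subedi, and A. Tewari, "A characterization of multioutput learnability," *JMLR*, 2024.

[4] A. Daniely and S. Shalev-Shwartz, "Optimal learners for multiclass problems," *COLT*, 2014.

[5] N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff, "A characterization of multiclass learnability," *FOCS*, 2022.

[6] M. Hopkins, D. Kane, S. Lovett, and G. Mahajan, "Realizable learning is all you need," *COLT*, 2022.

[7] D. Tsir Cohen and A. Kontorovich, "Learning with metric losses," *COLT*, 2022.

[8] D. Tsir Cohen, S. Hanneke, and A. Kontorovich, "Realizable Bayes-consistency for general metric losses," arXiv:2605.03823, 2026.

[9] J. Asilis, S. Devic, S. Dughmi, V. Sharan, and S.-H. Teng, "Transductive learning is compact," *NeurIPS*, 2024.

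[10] I. Attias, S. Hanneke, A. Kalavasis, A. Karbasi, and G. Velegkas, "Optimal learners for realizable regression: PAC learning and online learning," *NeurIPS*, 2023.

[11] S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka, and A. Yehudayoff, "Learnability can be undecidable," *Nature Machine Intelligence*, 2019.

[12] N. Alon, S. Hanneke, R. Holzman, and S. Moran, "A theory of PAC learnability of partial concept classes," *FOCS*, 2021.

[13] O. David, S. Moran, and A. Yehudayoff, "Supervised learning through the lens of compression," *NeurIPS*, 2016.

[14] S. Hanneke, A. Kontorovich, and M. Sadigurschi, "Sample compression for real-valued learners," *ALT*, 2019.

[15] A. Nienkötter, S. Vega-Pons, and X. Jiang, "Robustness of generalized median computation for consensus learning in arbitrary spaces," arXiv:2503.05215, 2025.

[16] D. Hsu and S. Sabato, "Loss minimization and parameter estimation with heavy tails," *JMLR*, 2016.

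[17] O. Lepski, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, 1991.

[18] P. Erdős and R. Rado, "A partition calculus in set theory," *Bull. Amer. Math. Soc.*, 1956.

[19] C. Pabbaraju, "The optimal sample complexity of multiclass and list learning," preprint, 2026.
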